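# Prior sample size for arbitrary priors and at every data size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reimherr, Meng and Nicolae measure the impact of a prior by the number of observations that a baseline analysis must gain or lose to match its posterior risk. Their main theorem approximates an estimate of this number for nearly conjugate priors, a scalar parameter, quadratic loss, and subsamples of size $k=O(n^{1/2})$ from $n$ observations. We extend it in three directions. (I) We give an approximation, with an explicit error, for priors that need not be conjugate, smooth or continuous. It holds in any fixed dimension, under any $L_p$ loss, and under misspecification. (II) The approximation holds for all $k\le n$, both for subsampling and for the bootstrap. (III) We show that these estimates are asymptotically efficient when $n^{1/2}\ll k\ll n$, and that at $k=n$ no estimate is locally uniformly consistent. As an application, a proper prior can be asymptotically harmless at every level of local discordance if and only if the dimension is at least four.

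## 1 Motivation and Illustration

How many observations is a prior worth? The answer depends on where the prior sits relative to the truth, and a badly placed prior is worth less than nothing. Reimherr, Meng and Nicolae (2021), henceforth RMN, make this precise. Their prior sample size (PSS) is the number $M(k)$ for which a baseline prior with $k+M(k)$ observations has the same expected posterior loss as the target prior with $k$ observations. The relative PSS is $R(k)=M(k)/k$, and it is estimated by resampling the $n$ available observations.

### 1.1 What is known about prior sample size

The measures of Clarke (1996), Morita et al. (2008) and Neuenschwander et al. (2020) are computed before the data are seen, so they cannot register discordance. Wiesenfarth and Calderazzo (2020) match the risks of posterior means, and Jones et al. (2022) match posteriors in Wasserstein distance. Das et al. (2026) survey these proposals, add one based on credible regions, and analyse Clarke's measure in conjugate exponential families.

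For RMN's measure, the strongest result we know is their own Theorem 1. It assumes that the posterior mean and variance of a scalar parameter have, approximately, the shrinkage form found in conjugate families. Let $m$ be the nominal size of the prior, let $\Delta$ be its standardized distance from the truth, and keep $r=m/k$ away from zero and infinity. Then, for $k=O(n^{1/2})$,

$$\hat R(k)=R_r(\Delta^2)+O_p(k^{-1/2}),\qquad 1+R_r(x)=\frac{(1+r)^2}{1+r+cr(x-1)}, \tag{1.1}$$

where $c=1/2$ in correctly specified regular models. RMN list as open the treatment of other priors, other norms and misspecified likelihoods, and the reliable estimation of $R(n)$. We address each of these.

Several of our tools are borrowed. The reduction to a Gaussian experiment is Le Cam's; see van der Vaart (1998), and Kleijn and van der Vaart (2012) for misspecified models. Spokoiny and Panov (2019) approximate posteriors under Gaussian and smooth log-concave priors whose influence persists. Our resampling step uses the exchangeable pairs of Stein (1986), in the multivariate manner of Chatterjee and Meckes (2008) and Reinert and Röllin (2009). The difficulty at $k=n$ is of the kind that Beran (1997) found for the bootstrap, and Leeb and Pötscher (2006) for estimating the risk of shrinkage estimators.

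### 1.2 Two warnings from the normal model

Let $X_i\sim N(\theta_0,1)$, with a flat baseline and squared error loss. The baseline risk with $j$ observations is $2/j$.

First, put prior mass $1/2$ on each of $\theta_0\pm2/\sqrt k$. The posterior loss is always $4/k$, so $R(k)=-1/2$ up to rounding. Fed with this prior's mean and variance, (1.1) has $r=1/4$ and $\Delta=0$, and returns $+7/18$. Away from conjugacy, two moments do not determine even the sign of the PSS.

Second, take a normal prior and bootstrap samples of size $k=n$. The estimate behaves like $R_r\{(\Delta-\sqrt r Z)^2\}$, with $Z$ standard normal. If $r=\Delta=1$, the prior is worth exactly $n$ observations. Yet it is reported as harmful with probability about $0.11$, however large $n$ is.

Section 2 sets up a framework that covers both examples, and Section 3 states the main results. Section 4 gives applications and Section 5 lists limitations. Proofs are in the appendices.

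## 2 A Formulation for General Priors and Losses

Let $X_1,\dots,X_n$ be i.i.d. from $P$, with empirical distribution $P_n$. We write $Q\chi=\int\chi\,dQ$. The working model has a finite log density $\ell_\theta(x)$, with $\theta\in\Theta\subset\mathbb R^d$, and need not contain $P$. Let $\theta_0$ be the true or pseudo-true value, an interior point of $\Theta$.

The estimand $g(\theta)$ may be a vector. It is twice continuously differentiable near $\theta_0$, with derivative $G\neq0$ there. For a fixed $p\ge1$, the loss of a posterior $\nu$ about a centre $a$ is

$$D_a(\nu)=\int|g(\theta)-a|^p\,\nu(d\theta).$$

RMN's theorem has $d=1$, $g(\theta)=\theta$ and $p=2$. Improper posteriors may be replaced by any convention that is symmetric in the data, subject to Assumption 3 below.

### 2.1 Define the prior sample size

Let $U_\pi(j)=E^*D_a\{\pi(\cdot\mid X_1^*,\dots,X_j^*)\}$, where $E^*$ averages over one of three schemes.

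| Scheme | Draws $X_i^*$ | Centre $a$ | Largest size $\bar n$ | $\tau$ |
|---|---|---|---|---|
| Population | i.i.d. from $P$ | $g(\theta_0)$ | $\infty$ | $0$ |
| Subsampling | from the data, without replacement | $\hat a$ | $n$ | $k/n$ |
| Bootstrap | from the data, with replacement | $\hat a$ | $Ln$ | $0$ |

Here $\hat a$ estimates $g(\theta_0)$, and $L\ge1$ is any fixed integer. The target prior $\pi$ may depend on $k$ and $n$. The baseline $\pi_b$ is fixed, and its risk $U_b$ is interpolated linearly between integers.

Fix a sufficiently large integer $j_0$. We define $k+M(k)$ as the first $x\in[j_0,\bar n]$ with $U_b(x)\le U_\pi(k)$, and as $\bar n$ if there is none. The ratio $M(k)/k$ is written $R(k)$ in the population scheme and $\hat R(k)$ in the other two.

### 2.2 The Gaussian counterpart

The *local prior* $\Pi$ is the image of $\pi$ under $h=\sqrt k(\theta-\theta_0)$. Let $B_t=\{|h|\le t\}$. We call $K\ge1$ a *discordance bound* for $\Pi$ if

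$$0<\Pi(B_K)<\infty\quad\text{and}\quad \Pi(B_t)\le e^{Kt}\,\Pi(B_K)\quad\text{for all }t\ge K. \tag{2.1}$$

Any larger $K$ is then also a discordance bound, and a bound shared by several priors is inherited by their mixtures.

Every proper prior has such a bound, since $\Pi(B_K)\ge e^{-K^2}$ suffices. For example, a normal prior with $r\asymp1$ has $K=O(1+|\Delta|)$. Any proper prior with mass at least $k^{-C}$ within $k^{-1/2}$ of $\theta_0$ has $K=O(\sqrt{\log k})$.

Let $s=\dot\ell_{\theta_0}$, $J=-P\ddot\ell_{\theta_0}$ and $\Gamma=J^{-1}P(ss^\top)J^{-1}$. With $W\sim N(0,\Gamma)$ and $\phi\in[0,1]$, define

$$\Pi_y(dh)\propto e^{h^\top Jy-h^\top Jh/2}\,\Pi(dh),\qquad V_\Pi(\xi,\phi)=E\int|G(h-\xi)|^p\,\Pi_{\xi+\sqrt\phi\,W}(dh). \tag{2.2}$$

This is the expected posterior loss in a Gaussian shift experiment with true value $\xi$. The argument $\phi$ will be a finite population correction. When $\Pi$ is Lebesgue measure, $V_\Pi(\xi,\phi)$ equals

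$$\beta(\phi)=E\big|G\,N(0,J^{-1}+\phi\Gamma)\big|^p .$$

The function $\beta$ is positive and nondecreasing, and $|\beta(\phi)-\beta(\phi')|\le C|\sqrt\phi-\sqrt{\phi'}|$.

Finally, we say that $\Pi$ has *shape* $\Pi^\circ$ if two conditions hold. The measures share a discordance bound that does not grow with $k$, and

$$\log\frac{d\Pi}{d\Pi^\circ}(h)=\text{constant}+O\{k^{-1/2}(|h|+|h|^3)\}\quad\text{uniformly on }B_{k^{1/4}}.$$

## 3 Theoretical Results

The first assumption concerns only the likelihood.

**Assumption 1.** (i) On a ball about $\theta_0$, $\ell_\theta(x)$ is three times continuously differentiable in $\theta$. The operator norms of these derivatives are bounded by a function $F(x)$ with all moments under $P$. Also $Ps=0$, and $J$ is positive definite.

(ii) For each small $\delta>0$ there are finitely many functions $F_i$, with all moments and $PF_i<0$, with the following property. Every $\theta$ with $|\theta-\theta_0|\ge\delta$ satisfies $\ell_\theta-\ell_{\theta_0}\le|\theta-\theta_0|F_i$ for some $i$.

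Part (ii) follows from (i) when the log-likelihood is concave. It also holds for identifiable Lipschitz models on compact sets (Appendix D).

**Assumption 2.** The baseline has a positive Lipschitz density near $\theta_0$, and $\pi_b(|\theta-\theta_0|\le t)\le Ce^{Ct}$ for all $t>0$. The centre satisfies $\hat a=g(\theta_0)+GJ^{-1}P_ns+O_p(n^{-1})$.

The baseline posterior mean, which RMN use, is such a centre. The last assumption keeps rare samples from dominating the risk.

**Assumption 3.** Let $\kappa_\pi(j)=E^*\int|g(\theta)-g(\theta_0)|^{2p}\,\pi(d\theta\mid X_1^*,\dots,X_j^*)$. For some $\gamma\ge0$, both $k^{-\gamma}\kappa_\pi(k)$ and $\sup_{j_0\le j\le\bar n}j^{-\gamma}\kappa_{\pi_b}(j)$ are $O(1)$ in the population scheme and $O_p(1)$ in the resampling scheme used.

Appendix D verifies all three assumptions for RMN's five conjugate models.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $k\to\infty$. Let $\Pi$ have a discordance bound $K\le k^{1/6}$, and put $\epsilon_k=K^{p+3}k^{-1/2}$.*

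**(A)** *The population PSS satisfies*

$$\{1+R(k)\}^{-p/2}=\frac{V_\Pi(0,1)}{\beta(1)}+O(\epsilon_k).$$

**(B)** *Let $k\le n$ and $\xi_n=\sqrt k\,J^{-1}P_ns$. For subsampling and for the bootstrap, $\{1+\hat R(k)\}^{-p/2}=\omega+O_p(\epsilon_k)$, where*

$$\omega=\min\big\{w\ge(k/\bar n)^{p/2}:\ w\,\beta(1-\tau w^{-2/p})\ge V_\Pi(\xi_n,1-\tau)\big\}. \tag{3.1}$$

**(C)** *If $g$ is bounded, Assumption 3 is automatic and both statements are uniform. That is, for each $\varepsilon>0$ there is a $C$ such that, for large $n$ and with probability at least $1-\varepsilon$, the errors are at most $C\epsilon_k$ simultaneously for all $C\le k\le n$ and all priors with $K\le k^{1/6}$.*

*If $\Pi$ has shape $\Pi^\circ$, then $V_\Pi$ may be replaced by $V_{\Pi^\circ}$ in (A) and (B).*

For the bootstrap, (3.1) is simply the larger of $V_\Pi(\xi_n,1)/\beta(1)$ and $(k/\bar n)^{p/2}$. Part (C) allows the prior to be chosen after seeing the data, provided it is held fixed during resampling.

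The order $k^{-1/2}$ cannot be improved. In the normal model of Section 1.2, take $\theta_0=0$, $g(\theta)=\theta+\theta^2$ and a point mass prior at $k^{-1/2}$. Then $jU_b(j)=2+12/j$ and $kU_\pi(k)=(1+k^{-1/2})^2$, so the error in (A) is $k^{-1/2}+O(k^{-1})$.

We now specialize to RMN's setting. Let $d=1$, $p=2$ and $g$ be scalar. Suppose that $\ell_\theta(x)=T(x)\eta(\theta)+\zeta(\theta)$, up to a term free of $\theta$, is concave in $\theta$, with $\dot\eta(\theta_0)\ne0$. Let $T$ have mean $\mu_T$ and variance $\sigma_T^2>0$, and take

$$\pi(d\theta)\propto e^{m\{\mu_m\eta(\theta)+\zeta(\theta)\}}\pi_b(d\theta),\qquad \mu_m=\mu_T+\Delta\sigma_T/\sqrt m+O(m^{-1}).$$

Put $c=\Gamma/(\Gamma+J^{-1})$ and $\hat\Delta=\sqrt m(\mu_m-P_nT)/\sigma_T$.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, $\Delta$ is fixed, and $r=m/k$ stays away from zero and infinity. Then $R(k)=R_r(\Delta^2)+O(k^{-1/2})$. Moreover, for any $k\le n$ tending to infinity,*

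$$\hat R(k)=\min\Big[R_r\{\hat\Delta^2+\tau(2+r)\},\ \frac{\bar n}{k}-1\Big]+O_p(k^{-1/2}). \tag{3.2}$$

*Consequently, the expansion (1.1) holds if and only if $k=O(n^{1/2})$ when $\Delta\neq0$, and if and only if $k=O(n^{2/3})$ when $\Delta=0$.*

Appendix C shows that the corollary also holds under RMN's abstract shrinkage hypothesis, once its remainders are controlled well enough to be averaged over subsamples. Formula (3.2) shows what happens beyond their range. Sampling noise replaces $\Delta$ by $\hat\Delta$, and subsampling adds a spurious $(2k+m)/n$ to the squared discordance.

Could another estimator do better? Suppose the local priors have a fixed shape $\Pi^\circ$ under which $Gh$ is not almost everywhere constant, and define

$$\rho(\xi)=\{\beta(1)/V_{\Pi^\circ}(\xi,1)\}^{2/p}-1 .$$

For the lower bounds we call the model *correct* if $P=P_{\theta_0}$, and the moment conditions of Assumption 1 and the population form of Assumption 3 hold uniformly under $P_\theta$ for $\theta$ near $\theta_0$. Write $R_\theta(k)$ for the relative PSS when $\theta$ is true, and $\theta_t=\theta_0+t/\sqrt n$.

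**Theorem 2.** *Suppose that Assumptions 1–3 hold, that the priors have such a shape, and that $k\to\infty$.*

**(A)** *If $k=o(n)$, then $\hat R(k)-R(k)=O_p\{k^{-1/2}+(k/n)^{1/2}\}$ for both resampling schemes. If also $k/\sqrt n\to\infty$ and $\rho$ has a gradient $\dot\rho$ at zero, then*

$$\sqrt{n/k}\,\{\hat R(k)-R(k)\}\to N(0,\dot\rho^\top\Gamma\dot\rho)\quad\text{in distribution.}$$

**(B)** *Suppose that all conditions of (A) hold and the model is correct. Let $l(x)$ be a bounded, continuous, nondecreasing function of $|x|$. Then every estimator $\tilde R$ satisfies*

$$\sup_{I\text{ finite}}\ \liminf_{n}\ \max_{t\in I}\ E_{\theta_t}\,l\big[\sqrt{n/k}\,\{\tilde R-R_{\theta_t}(k)\}\big]\ \ge\ E\,l\{N(0,\dot\rho^\top J^{-1}\dot\rho)\},$$

*and $\hat R(k)$ attains equality.*

**(C)** *Suppose that the model is correct and $k/n\to\lambda\in(0,1]$. If $0<2\varepsilon<|\rho(\sqrt\lambda\,t)-\rho(0)|$, then every estimator satisfies*

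$$\liminf_n\ \max_{\theta\in\{\theta_0,\theta_t\}}\Pr\nolimits_\theta\{|\tilde R-R_\theta(k)|>\varepsilon\}\ \ge\ \Phi\big(-\tfrac12\sqrt{t^\top Jt}\big).$$

So unless $\rho$ is constant, no method estimates $R(n)$ with locally uniform consistency. This includes extrapolating the curve $\hat M(k)$.

An interval is still available. Let $\hat\rho(\vartheta)$ be the value of $R(k)$ given by the formula in Theorem 1(A), using consistent estimates of $J$, $\Gamma$ and $G$ and localizing the prior at $\vartheta$. Then $\hat\rho(\theta_0)-R(k)\to0$ in probability (Appendix C). Take the range of $\hat\rho$ over an asymptotic confidence set for $\theta_0$, and widen it by any fixed amount. The result covers $R(k)$ with at least the nominal limiting probability, even at $k=n$.

## 4 Illustrations

### 4.1 Absolute error and logistic regression

Take a conjugate prior in a correctly specified scalar model, with $p=1$. Its shape is normal (Appendix C), and Theorem 1 gives

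$$1+R(k)=\frac{4(1+r)^2}{\pi\,\big(E|\sqrt r\,\Delta+\sqrt{2+r}\,Z|\big)^2}+O(k^{-1/2}),$$

where $\pi$ here is the numerical constant. At $\Delta=0$ this agrees with the quadratic formula.

Logistic regression has a concave log-likelihood. Theorem 1 therefore applies when $\theta_0$ exists and the covariates have all moments and a nonsingular second moment matrix. For a bounded estimand, such as a fitted probability, it covers Cauchy priors, spike-and-slab priors and robust mixtures, whether or not the logistic link is correct.

### 4.2 Can a prior be harmless?

By (1.1), every conjugate prior has negative PSS once $|\Delta|$ is large. Theorem 1 lets us ask whether some other shape avoids this.

Take a correctly specified model with $p=2$ and $G^\top G=J$, and use coordinates in which $J=\Gamma=I$. Then $\beta(1)=2d$. Translating a shape $\Pi$ by $-\xi$ gives $\{1+R(k)\}^{-1}\to V_\Pi(\xi,1)/(2d)$. We therefore call $\Pi$ *harmless* if $V_\Pi(\xi,1)\le 2d$ for all $\xi$, and *strictly harmless* if the inequality is always strict.

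**Theorem 3.** *Let $\Pi$ have a finite discordance bound, and let $f_\Pi$ be the density of $\Pi*N(0,I)$. With $Z\sim N(0,I)$,*

$$V_\Pi(\xi,1)=2d+9\,E\left[\frac{\operatorname{tr}\nabla^2 f_\Pi^{1/3}}{f_\Pi^{1/3}}(\xi+Z)\right]. \tag{4.1}$$

*Among such measures:*

**(A)** *if $d\le2$, only multiples of Lebesgue measure are harmless;*

**(B)** *if $d=3$, strictly harmless measures exist, but no harmless measure is proper;*

**(C)** *if $d\ge4$, there is a strictly harmless proper prior.*

Identity (4.1) is an analogue of Stein's (1981) formula for the risk of a posterior mean, with a cube root in place of his square root. The priors in (B) and (C) come from the family of Strawderman (1971), which gives proper Bayes minimax estimators for $d\ge5$. The role of superharmonic functions is familiar from Brown (1971) and Stein (1981).

## 5 Limitations and Future Work

Our results are for i.i.d. data in fixed dimension, and we have not tried to optimize the power of $K$. For $k=O(n^{1/2})$, the difference $\hat R(k)-R(k)$ may be smaller than our bound, because the two approximation errors can cancel.

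Assumption 3 can fail. An example is a logistic slope under squared error with a Cauchy prior, where separated subsamples can have infinite posterior variance. RMN take medians over subsamples in that example, and we do not cover this variant.

## Appendix A. Proof of Theorem 1

Let $\lambda_J$ be the smallest eigenvalue of $J$. Fix $\delta$ so small that both parts of Assumption 1 apply at radius $\delta$ and $(PF+1)\delta\le\lambda_J/8$. Let $\mathcal F$ consist of $F$, the $F_i$, and the coordinates of $s$, $ss^\top$ and $\ddot\ell_{\theta_0}$. Put $N=6(p+\gamma+1)$.

Below, $C$ is a large constant that may change from line to line. It may depend on the constant $A$ in the next lemma, but not on $k$, $n$, $Q$ or $\pi$. The lemma, proved in Appendix B, treats all three schemes at once.

**Lemma 1.** *Draw $k$ observations from $Q$, either with replacement ($\phi=1$), or without replacement from $n$ points whose empirical distribution is $Q$ ($\phi=1-k/n$). Put $\xi=\sqrt k\,J^{-1}Qs$. Suppose that, for all $\chi\in\mathcal F$,*

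$$Q|\chi|^N\le A,\quad \sqrt k\,|Q\chi-P\chi|\le A,\quad \big|\sqrt k\{a-g(\theta_0)\}-G\xi\big|\le\frac{A}{\sqrt k},\quad \kappa_\pi(k)\le Ak^\gamma. \tag{A.1}$$

*If $k\ge C$ and $K\le k^{1/6}$, then*

$$\big|k^{p/2}U_\pi(k)-V_\Pi(\xi,\phi)\big|\le C\epsilon_k\quad\text{and}\quad V_\Pi(\xi,\phi)\le CK^p.$$

*If $\Pi$ has shape $\Pi^\circ$, then $V_\Pi$ may be replaced by $V_{\Pi^\circ}$. In particular, $|k^{p/2}U_b(k)-\beta(\phi)|\le Ck^{-1/2}$.*

*Proof of Theorem 1.* In the population scheme, (A.1) holds with $Q=P$ and $\xi=0$.

In the resampling schemes take $Q=P_n$. For $j\le Ln$ we have $\sqrt j\,|P_n\chi-P\chi|\le\sqrt{Ln}\,|P_n\chi-P\chi|$ and $\sqrt j/n\le L/\sqrt j$. Hence, for $A$ large, there is an event of probability arbitrarily close to one on which (A.1) holds for $\pi$ at size $k$, and for $\pi_b$ at every size $j\in[j_0,\bar n]$. We work on this event.

By Lemma 1 and the continuity bound for $\beta$, there is a constant $j_1$ such that, for all real $x\in[j_1,\bar n]$,

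$$U_b(x)=x^{-p/2}\{\beta(1-\tau x/k)+O(x^{-1/2})\}\ \ge\ x^{-p/2}\beta(0)/2. \tag{A.2}$$

Next we bound $U_b$ below on $[j_0,j_1]$. We have $U_b(j)\ge E^*\min(1,\inf_aD_a)$. For $j\ge j_0$, the baseline posterior is proper with positive probability, by Step 1 of Appendix B. When it is proper, $g(\theta)$ is nondegenerate under it, because $G\neq0$.

The lower bound is thus a positive constant in the population scheme. In the other schemes it is a U- or V-statistic with a bounded kernel, and it converges in probability to that constant. After shrinking the event slightly, $U_b\ge1/C$ on $[j_0,j_1]$.

Write $V=V_\Pi(\xi,1-\tau)$, $w_0=(k/\bar n)^{p/2}$ and $H(w)=w\beta(1-\tau w^{-2/p})$. The function $H$ is continuous, and

$$H(w')-H(w)\ge\beta(0)(w'-w)\quad\text{for }w'\ge w\ge w_0. \tag{A.3}$$

Let $x=k+M(k)$ and $w=(k/x)^{p/2}$. Since $\epsilon_k\le K^p$, Lemma 1 gives $U_\pi(k)\le CK^pk^{-p/2}\to0$. Hence $x>j_1$ for large $k$.

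Suppose the two risks cross, so that $U_b(x)=U_\pi(k)$. Then (A.2) gives $x\ge k/(CK^2)$, and so $wx^{-1/2}\le CK^{p+1}k^{-1/2}$. Multiplying (A.2) by $k^{p/2}$ yields $|H(w)-V|\le C\epsilon_k$.

If they do not cross, then $w=w_0$, and the same calculation gives $H(w_0)\ge V-C\epsilon_k$. When $\bar n=\infty$, this case forces $U_\pi(k)=0$, and the inequality holds with $H(0)=0$.

In both cases (A.3) gives $|w-\omega|\le C\epsilon_k$. This proves (B), and also (A), where $\tau=w_0=0$. If $g$ is bounded, the event used above involves neither $\pi$ nor $k$, which proves (C). ∎

## Appendix B. Proof of Lemma 1

We begin with a deterministic result. It is where condition (2.1) controls the posterior moments.

**Lemma 2.** *Let $K$ be a discordance bound for $\Pi$, and let $b\ge K$. Let $B$ be $\mathbb R^d$ or a centred ball containing $B_K$. Call $\Lambda$ admissible if, for fixed $c_0,c_1>0$,*

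$$-c_1(b|h|+|h|^2)\le\Lambda(h)\le c_1b|h|-c_0|h|^2\quad\text{on }B.$$

*Let $\nu_\Lambda$ be the probability measure on $B$ proportional to $e^\Lambda\Pi$.*

*(a) For admissible $\Lambda$ and $t\ge Cb$, $\nu_\Lambda(|h|>t)\le Ce^{-c_0t^2/4}$. Hence $\int(b+|h|)^i\,d\nu_\Lambda\le C_ib^i$ for each $i>0$.*

*(b) Suppose that $\Lambda_0$ and $\Lambda_1$ are admissible, $|\Lambda_1-\Lambda_0|\le\epsilon(b+|h|)^3$, and $|\chi|\le(b+|h|)^p$. Then $|\nu_{\Lambda_1}\chi-\nu_{\Lambda_0}\chi|\le C\epsilon b^{p+3}$.*

*Proof.* The normalizing constant is at least $e^{-2c_1b^2}\Pi(B_K)$. For $t\ge2c_1b/c_0$ and $t\ge K$, (2.1) shows that the shell $t<|h|\le t+1$ has probability at most

$$\exp\{2c_1b^2+b(t+1)-c_0t^2/2\}.$$

This is at most $e^{-c_0t^2/4}$ when $t\ge Cb$. Summing over shells gives (a).

For (b), each $\Lambda_t=(1-t)\Lambda_0+t\Lambda_1$ is admissible. The derivative of $\nu_{\Lambda_t}\chi$ in $t$ is the covariance of $\chi$ and $\Lambda_1-\Lambda_0$ under $\nu_{\Lambda_t}$. By (a), it is at most $C\epsilon b^{p+3}$ in absolute value. ∎

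By (A.1), $|\xi|\le C$. Define $\psi(y)=\int|G(h-\xi)|^p\,\Pi_y(dh)$. Its derivatives of order $i$ are joint cumulants, under $\Pi_y$, of the integrand and $i$ coordinates of $Jh$. Lemma 2(a) with $b=K+|y|$ therefore gives

$$\|\nabla^i\psi(y)\|\le C(K+|y|)^{p+i},\qquad i=0,1,2,3. \tag{B.1}$$

In particular, $V_\Pi(\xi,\phi)\le CK^p$.

We also use the moment bound

$$E^*\Big|k^{-1/2}\sum_{i\le k}\{\chi(X_i^*)-Q\chi\}\Big|^{M}\le C_M\,Q|\chi|^{M},\qquad M\ge2. \tag{B.2}$$

With replacement, this is the Marcinkiewicz–Zygmund inequality. It carries over by Theorem 4 of Hoeffding (1963): a continuous convex function of a sample sum has no larger expectation without replacement than with it.

**Step 1: from the posterior to $\psi$.** Use bars for averages over the $k$ draws, and put

$$Y=\sqrt k\,J^{-1}\bar s,\qquad \Omega=\sqrt k\,\big\|\overline{\ddot\ell_{\theta_0}}+J\big\|,\qquad b=K+|Y|+\Omega.$$

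Let $\mathcal G$ be the event that $|Y|+\Omega\le k^{1/6}$, $\bar F\le PF+1$, and $\bar F_i\le PF_i/2$ for all $i$. By (A.1), (B.2) and Markov's inequality,

$$E^*b^N\le CK^N,\qquad \Pr\nolimits^*(\mathcal G^c)\le Ck^{-N/6}.$$

Let $\Lambda(h)$ be the log-likelihood ratio of $\theta_0+h/\sqrt k$ against $\theta_0$, and let $\Lambda_0(h)=h^\top JY-h^\top Jh/2$. By Taylor's theorem,

$$|\Lambda(h)-\Lambda_0(h)|\le k^{-1/2}(\Omega|h|^2+\bar F|h|^3)\quad\text{for }|h|\le\delta\sqrt k. \tag{B.3}$$

On $\mathcal G$, and for large $k$, we then have three bounds:

- $\Lambda\ge-Ck^{1/3}$ on $B_K$, by (B.3);
- $\Lambda\le-\lambda_J|h|^2/4$ for $k^{1/4}\le|h|\le\delta\sqrt k$, by (B.3) and the choice of $\delta$;
- $\Lambda\le-\sqrt k\,|h|/C$ for $|h|\ge\delta\sqrt k$, by Assumption 1(ii).

Put $B=B_{k^{1/4}}$. Outside $B$ we have $\Lambda\le-k^{1/4}|h|/C$. By (2.1), the posterior is proper, and its mass outside $B$ is at most

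$$\sum_{t\in k^{1/4}+\{0,1,\dots\}}\exp\{Ck^{1/3}-k^{1/4}t/C+k^{1/6}(t+1)\}\le e^{-\sqrt k/C}.$$

Apply the Cauchy–Schwarz inequality under the joint law of the draws and $\theta$. The contribution of $\mathcal G^c\cup\{h\notin B\}$ to $k^{p/2}U_\pi(k)$ is at most

$$Ck^{(p+\gamma)/2}\big(k^{-N/6}+e^{-\sqrt k/C}\big)^{1/2}\le Ck^{-1/2}.$$

Similarly, $E^*\{\psi(Y)1_{\mathcal G^c}\}\le CK^pk^{-1/2}$.

Now work on $\mathcal G$ and within $B$. The right side of (B.3) is at most $C|h|$, so $\Lambda$ and $\Lambda_0$ are both admissible on $B$. It is also at most $Ck^{-1/2}(b+|h|)^3$. Furthermore,

$$\sqrt k\{g(\theta)-a\}=G(h-\xi)+O\{k^{-1/2}(1+|h|^2)\},$$

and the remainder is bounded on $B$. Hence $k^{p/2}|g(\theta)-a|^p$ and $|G(h-\xi)|^p$ differ by at most $Ck^{-1/2}(1+|h|)^{p+1}$.

By Lemma 2(a) and (b), we may replace the loss by $|G(h-\xi)|^p$ and $\Lambda$ by $\Lambda_0$, at a cost of $Cb^{p+3}k^{-1/2}$. Renormalizing the posterior on $B$ costs at most $Cb^pe^{-\sqrt k/C}$. So does passing from $\nu_{\Lambda_0}$ on $B$ to $\Pi_Y$ on $\mathbb R^d$, by Lemma 2(a), since $b\le2k^{1/6}$. Taking expectations,

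$$\big|k^{p/2}U_\pi(k)-E^*\psi(Y)\big|\le C\epsilon_k. \tag{B.4}$$

**Step 2: from $Y$ to a Gaussian vector.** If $\phi=0$, then $Y=\xi$ and there is nothing to prove. Otherwise make one more draw. Put

$$z_i=J^{-1}\{s(X_i^*)-Qs\},\qquad S=Y-\xi=\sqrt k\,\bar z,\qquad S'=S+\frac{z_{k+1}-z_1}{\sqrt k}.$$

Then $S'$ has the same law as $S$.

Let $E_0$ denote expectation given the unordered first $k$ draws. Under this conditioning, $X_1^*$ is uniform on those draws and independent of $X_{k+1}^*$. In both sampling schemes, for any function $\chi$,

$$E_0\,\chi(X_{k+1}^*)-Q\chi=-\frac{1-\phi}{\phi}\,(\bar\chi-Q\chi).$$

Write $\Gamma_Q=Qzz^\top$. It follows that

$$\phi\,E_0(z_{k+1}-z_1)=-S/\sqrt k,\qquad \phi\,E_0\{(z_{k+1}-z_1)(z_{k+1}-z_1)^\top\}=2\phi\Gamma+\mathcal E,$$

where

$$\mathcal E=2\phi(\Gamma_Q-\Gamma)+(2\phi-1)\big(\overline{zz^\top}-\Gamma_Q\big)+2(1-\phi)\bar z\bar z^\top .$$

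By (A.1) and (B.2), $E^*\|\mathcal E\|^2\le C/k$.

Take $W\sim N(0,\Gamma)$ independent of the draws. For $t\in(0,1)$, put $\Psi_t(S)=\psi\{\xi+\sqrt t\,S+\sqrt{(1-t)\phi}\,W\}$. Expand the identity $k\phi\,E\{\Psi_t(S')-\Psi_t(S)\}=0$ to second order, and bound the remainder by (B.1). This gives

$$E\{S^\top\nabla\Psi_t(S)\}=E\operatorname{tr}\{(\phi\Gamma+\mathcal E/2)\nabla^2\Psi_t(S)\}+O(t^{3/2}\epsilon_k).$$

By (B.1) and the Cauchy–Schwarz inequality, the term in $\mathcal E$ is $O(tK^{p+2}k^{-1/2})$. Gaussian integration by parts in $W$ now gives

$$\frac{d}{dt}E\Psi_t(S)=\frac1{2t}\,E\big[S^\top\nabla\Psi_t(S)-\phi\operatorname{tr}\{\Gamma\nabla^2\Psi_t(S)\}\big]=O(\epsilon_k).$$

Integrating over $t$ shows that $|E^*\psi(Y)-V_\Pi(\xi,\phi)|\le C\epsilon_k$. With (B.4), this proves the main bound.

**Step 3: shapes.** Suppose that $\Pi$ has shape $\Pi^\circ$, and let $|y|\le k^{1/6}$. By Lemma 2(a), we may restrict both $\Pi_y$ and $\Pi_y^\circ$ to $B_{k^{1/4}}$ at an exponentially small cost. On that ball, the nonconstant part of $\log d\Pi/d\Pi^\circ$ is at most $C|h|$ in absolute value. So Lemma 2(b) applies with base measure $\Pi^\circ$, and the two versions of $\psi(y)$ differ by at most $C(1+|y|)^{p+3}k^{-1/2}$.

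Larger values of $|y|$ are negligible, by (B.1) and the Gaussian tail. Thus $|V_\Pi-V_{\Pi^\circ}|\le Ck^{-1/2}$.

For the baseline, Assumption 2 gives $\Pi(B_t)/\Pi(B_1)\le Ct^d$ for $1\le t\le\sqrt k/C$. For larger $t$, the ratio is at most $Ck^{d/2}e^{Ct}\le Ct^de^{Ct}$. Hence (2.1) holds with a constant $K$, as it does for Lebesgue measure. The baseline log density is Lipschitz near $\theta_0$, so the baseline has Lebesgue shape. ∎

## Appendix C. Proofs of the Remaining Results

### Corollary 1

Changing the sign of $T$ if necessary, assume that $\dot\eta=\dot\eta(\theta_0)>0$. Then $s=(T-\mu_T)\dot\eta$ and $\sqrt\Gamma=\sigma_T\dot\eta/J$.

For large $m$, the function $q_m=\mu_m\eta+\zeta$ is a convex combination of log-likelihoods, up to a constant, and so is concave. We have $\dot q_m(\theta_0)=(\mu_m-\mu_T)\dot\eta$ and $\ddot q_m(\theta_0)=-J+O(m^{-1/2})$. With $\mu=\Delta\sqrt{\Gamma/r}$, it follows that on $B_{k^{1/4}}$

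$$m\{q_m(\theta_0+h/\sqrt k)-q_m(\theta_0)\}=rJ(\mu h-h^2/2)+O\{k^{-1/2}(|h|+|h|^3)\}.$$

By concavity, the left side is at most $C|h|$ everywhere. Thus $\Pi$ inherits a constant discordance bound from the baseline, and it has shape $\Pi^\circ=N\{\mu,(rJ)^{-1}\}$.

A direct calculation gives $\beta(\phi)=G^2(J^{-1}+\phi\Gamma)$ and

$$G^{-2}V_{\Pi^\circ}(\xi,\phi)=\frac{J^{-1}}{1+r}+\frac{\phi\Gamma+r^2(\mu-\xi)^2}{(1+r)^2}.$$

Setting $\xi=0$ and $\phi=1$ gives the formula for $R(k)$.

Next, $r(\mu-\xi_n)^2=\Gamma\hat\Delta^2+O_p(k^{-1/2})$ and $H(w)=w\beta(1)-\tau G^2\Gamma$. The root of $H(w)=V_{\Pi^\circ}(\xi_n,1-\tau)$ is therefore

$$w=\frac{1+r+cr\{\hat\Delta^2+\tau(2+r)-1\}}{(1+r)^2}+O_p(k^{-1/2}).$$

It is bounded away from zero, so taking reciprocals in Theorem 1(B) gives (3.2).

Finally, $\hat\Delta=\Delta-\sqrt{rk/n}\,Z_n+O(k^{-1/2})$, where $Z_n\to N(0,1)$ in distribution. The derivative of $R_r$ is negative and bounded away from zero on bounded sets. If $k=o(n)$, the leading term of (3.2) thus differs from $R_r(\Delta^2)$ by the exact order $(k/n)^{1/2}$ when $\Delta\neq0$, and $k/n$ when $\Delta=0$. Along a subsequence on which $k/n$ and $r$ have positive limits, it has a nondegenerate limit law. The two thresholds follow. ∎

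*RMN's shrinkage hypothesis.* Put $T_{k,m}=(m\mu_m+k\bar T_k)/(m+k)$. RMN assume that the posterior mean is $u(T_{k,m})$ and the posterior variance is $v(T_{k,m})/(m+k)$, with errors of order $(m+k)^{-1}$ and $(m+k)^{-2}$. The baseline corresponds to $m=0$.

Suppose that these errors are uniform for $\bar T_k$ near $\mu_T$, that $T$ has all moments, and that Assumption 3 holds. Suppose also that $u\in C^2$, $u'(\mu_T)\ne0$ and $0<v\in C^1$, and let $\hat a$ be the baseline posterior mean. Set

$$g(\theta_0)=u(\mu_T),\qquad G=1,\qquad J^{-1}=v(\mu_T),\qquad s=Ju'(\mu_T)(T-\mu_T).$$

On $|Y|\le k^{1/6}$, Taylor's theorem gives $kD_a=\psi(Y)+O\{k^{-1/2}(1+|Y|)^3\}$. Here $\psi$ belongs to the normal shape above, or to Lebesgue measure for the baseline. The complementary event is handled as in Step 1, so (B.4) holds. The lower bound at small sizes in Appendix A follows from $v>0$. Nothing else in the proof uses the likelihood, so Corollary 1 holds in this setting too.

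### Theorem 2

*(A)* By (B.1) and the local Lipschitz property of $|\cdot|^p$, the function $V_{\Pi^\circ}$ is locally Lipschitz in $(\xi,\sqrt\phi)$. It is also positive. If $k=o(n)$, then $\xi_n\to0$ in probability, and (3.1) gives $\omega=V_{\Pi^\circ}(\xi_n,1)/\beta(1)+O_p(\tau)$. Hence

$$\hat R(k)=\rho(\xi_n)+O_p(k^{-1/2}+k/n),\qquad R(k)=\rho(0)+O(k^{-1/2}). \tag{C.1}$$

Since $\sqrt{n/k}\,\xi_n\to N(0,\Gamma)$ in distribution, both claims follow.

*(B) and (C).* Put $x=\ell_\theta-\ell_{\theta_0}$. Near $\theta_0$ we have

$$|x|\le F|\theta-\theta_0|,\qquad |x-(\theta-\theta_0)^\top s|\le F|\theta-\theta_0|^2.$$

The Taylor remainders of $e^x$ of order $i$ are at most $|x|^i(1+e^x)$, and $e^x\,dP=dP_\theta$. The uniform moment conditions therefore give three facts:

- the model is differentiable in quadratic mean at $\theta_0$, and $\Gamma=J^{-1}$;
- $P_\theta\chi-P\chi=O(|\theta-\theta_0|)$ for $\chi\in\mathcal F$;
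- $P_\theta s=J(\theta-\theta_0)+O(|\theta-\theta_0|^2)$.

Thus (A.1) holds with $Q=P_{\theta_t}$ and $a=g(\theta_t)$ at all sizes up to $Ln$, for any fixed $L$. The lower bound at small sizes persists, because $P_{\theta_t}\to P$ in total variation. Repeat the argument of Appendix A with $L$ so large that the risks cross before $Ln$. This gives

$$R_{\theta_t}(k)=\rho(\sqrt{k/n}\,t)+O(k^{-1/2}). \tag{C.2}$$

For (B), define $\tilde T=\dot\rho^\top\theta_0+k^{-1/2}\{\tilde R-\rho(0)\}$. By (C.2) and $\sqrt n/k\to0$,

$$\sqrt n(\tilde T-\dot\rho^\top\theta_t)=\sqrt{n/k}\,\{\tilde R-R_{\theta_t}(k)\}+o(1).$$

We apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). In a model differentiable in quadratic mean with nonsingular information $J$, it states that the $\sup$–$\liminf$–$\max$ of $E_{\theta_t}l\{\sqrt n(\tilde T-\dot\rho^\top\theta_t)\}$ is at least $E\,l\{N(0,\dot\rho^\top J^{-1}\dot\rho)\}$. Since $l$ is uniformly continuous, the lower bound follows.

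By contiguity, the first expansion in (C.1) also holds under $\theta_t$. Le Cam's third lemma and (C.2) then show that $\sqrt{n/k}\,\{\hat R(k)-R_{\theta_t}(k)\}\to N(0,\dot\rho^\top J^{-1}\dot\rho)$ under every $\theta_t$. This gives equality.

For (C), the two targets are eventually more than $2\varepsilon$ apart, by (C.2). Choosing the target nearer to $\tilde R$ defines a test of $\theta_0$ against $\theta_t$. Under $\theta_0$, the log-likelihood ratio converges to $N(-t^\top Jt/2,\,t^\top Jt)$. By the Neyman–Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-\tfrac12\sqrt{t^\top Jt})+o(1)$. ∎

*The interval.* The quantity $V_\Pi(0,1)$ is continuous in $(J,\Gamma,G)$, uniformly over priors with a given discordance bound. For $J$ this is Lemma 2(b). For $\Gamma$ it follows from (B.1) with $W=\Gamma^{1/2}Z$, and for $G$ from Lemma 2(a). Hence $\hat\rho(\theta_0)-R(k)\to0$ in probability.

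### Theorem 3

Put $\sigma=\frac13\log f_\Pi$. The measure $\Pi_y$ has mean $y+3\nabla\sigma(y)$ and covariance $I+3\nabla^2\sigma(y)$. By Lemma 2(a), these grow at most polynomially. Evaluating at $\xi+Z$ and integrating by parts,

$$V_\Pi(\xi,1)=E\{d+3\operatorname{tr}\nabla^2\sigma+|Z+3\nabla\sigma|^2\}=2d+9\,E\{\operatorname{tr}\nabla^2\sigma+|\nabla\sigma|^2\}.$$

This is (4.1).

*Necessity.* Let $\Pi$ be harmless, and put $\bar\sigma(\xi)=E\sigma(\xi+Z)$. By Jensen's inequality,

$$\operatorname{tr}\nabla^2\bar\sigma+|\nabla\bar\sigma|^2\le E\{\operatorname{tr}\nabla^2\sigma+|\nabla\sigma|^2\}\le0.$$

So $e^{\bar\sigma}$ is a positive superharmonic function.

If $d\le2$, such a function is constant. The last display then forces $E|\nabla\sigma|^2=0$, so $f_\Pi$ is constant. By uniqueness of Laplace transforms, $\Pi$ is a multiple of Lebesgue measure.

If $d=3$, the minimum principle gives $e^{\bar\sigma(\xi)}\ge1/(C|\xi|)$ for $|\xi|\ge1$. Using Jensen's inequality again,

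$$\Pi(\mathbb R^3)=\int Ef_\Pi(\xi+Z)\,d\xi\ \ge\ \int e^{3\bar\sigma(\xi)}\,d\xi=\infty.$$

*Existence.* For $d\ge3$, put $\alpha=3(d-2)/2$ and

$$\Pi=\int_0^1N\{0,(t^{-1}-1)I\}\,t^{\alpha-d/2-1}\,dt.$$

This measure is finite exactly when $\alpha>d/2$, that is, when $d\ge4$. In all cases $\Pi(B_R)\le C(1+R^d)$, so it has a finite discordance bound.

With $x=|y|^2/2$, we have $f_\Pi(y)\propto I_\alpha(x)=\int_0^1t^{\alpha-1}e^{-tx}\,dt$. Integration by parts gives $xI_{\alpha+1}=\alpha I_\alpha-e^{-x}$. Hence

$$\begin{aligned}9\{\operatorname{tr}\nabla^2\sigma+|\nabla\sigma|^2\}&=\frac{I_{\alpha+1}}{I_\alpha}\Big(-3d+6x\frac{I_{\alpha+2}}{I_{\alpha+1}}-4x\frac{I_{\alpha+1}}{I_\alpha}\Big)\\&=\frac{I_{\alpha+1}}{I_\alpha}\Big\{2\alpha+6-3d-e^{-x}\Big(\frac6{I_{\alpha+1}}-\frac4{I_\alpha}\Big)\Big\}.\end{aligned}$$

This is negative, because $2\alpha+6=3d$ and $I_{\alpha+1}<I_\alpha$. ∎

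## Appendix D. Verifying the Assumptions

**Concave log-likelihoods.** Let $\Theta$ be convex, and write $\theta=\theta_0+tv$ with $|v|=1$ and $t\ge\delta$. Choose $v_i$ with $|v-v_i|\le\varepsilon$ from a finite net of the unit sphere. By concavity,

$$\frac{\ell_\theta-\ell_{\theta_0}}{t}\le\frac{\ell_{\theta_0+\delta v_i}-\ell_{\theta_0}}{\delta}+\varepsilon F=:F_i.$$

For small $\delta$ we have $PF_i\le-\lambda_J\delta/4+\varepsilon PF$, which is negative for small $\varepsilon$. This gives Assumption 1(ii).

**Compact parameter sets.** Suppose that $|\ell_\theta-\ell_{\theta'}|\le F|\theta-\theta'|$ throughout $\Theta$, and that $P(\ell_\theta-\ell_{\theta_0})<0$ for $\theta\ne\theta_0$. On $|\theta-\theta_0|\ge\delta$, the ratio $(\ell_\theta-\ell_{\theta_0})/|\theta-\theta_0|$ is Lipschitz with constant $2F/\delta$. Its mean is bounded above by a negative number. A finite net again gives Assumption 1(ii).

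**The centre.** Apply the estimates of Step 1, and the comparison of Step 3, to the full sample and the baseline. Use the coordinates of $\sqrt n\{g(\theta)-g(\theta_0)\}$ in place of the loss. Under the population form of Assumption 3, the posterior mean of this vector is $GY+O_p(n^{-1/2})$, with $Y=\sqrt n\,J^{-1}P_ns$. This is the expansion required in Assumption 2.

**RMN's five models.** Let $\theta$ be the mean for the normal model, the log rate for the exponential and Poisson models, and the logit for the Bernoulli and geometric models. Each log-likelihood is then concave and satisfies Assumption 1(i). RMN's baselines become flat, and their conjugate priors take the form used in Corollary 1. The function $g$ maps $\theta$ back to their parameter.

It remains to check Assumption 3, which holds with $\gamma=0$. For the Bernoulli and geometric models, $g$ is bounded. For the normal, Poisson and exponential means, the posterior moment of order $2p$ is at most $C(1+|\bar X^*|^{2p})$ for large $j$. By Jensen's inequality, its expectation is at most $C(1+Q|X|^{2p})$.

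For the exponential rate, the posterior moment is at most $C\{1+(\bar X^*)^{-2p}\}$. Under sampling with replacement and for $j\ge4p$, the arithmetic–geometric mean inequality and Lyapunov's inequality give

$$E^*(\bar X^*)^{-2p}\le(QX^{-2p/j})^j\le(QX^{-1/2})^{4p}.$$

Hoeffding's comparison extends this to subsampling. The bound is $O(1)$ for $Q=P$ and $O_p(1)$ for $Q=P_n$, because $PX^{-1/2}<\infty$.
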